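# Repeated Regularization in Economic Linear Quadratic Control: When Is the Selected Optimal Feedback Stabilizing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the optimal input of an economic linear quadratic problem is not unique, some optimal feedbacks may be stabilizing and others not. A recent proposal singles out a feedback by pre-stabilizing the system and penalizing the free input directions. We show that this feedback need not be optimal, and ask what happens if it is used as the next pre-stabilization and the step is repeated. We assume that a stabilizing optimal feedback exists, that the weights are bounded, and that each regularized Riccati equation has a stabilizing solution, which is automatic for a positive definite penalty. The gains then converge to an optimal gain. We prove that some constant weight makes the limit stabilizing for every pre-stabilization if and only if a geometric matching condition holds. Otherwise, for every constant weight, an open set of pre-stabilizations is attracted to the stability boundary, and the same happens for natural policy gradient with any sufficiently small constant step. For the penalty on the free directions we find the critical weight in closed form. Weights tending to zero always give a stabilizing limit.

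**Key words:** Economic model predictive control; non-unique optimal solutions; constrained generalized Riccati equations; regularization; policy optimization.

## 1 Introduction

In economic Model Predictive Control the stage cost is not designed with stability in mind, and stability is usually deduced from strict dissipativity. For linear quadratic problems with a positive semi-definite rotated cost, this has been studied by Olanrewaju and Maciejowski [2] and by Zanon [1]. The optimal inputs are then described by the Constrained Generalized Discrete Algebraic Riccati Equation (CGDARE) [3,4] and may contain a free component. If that component acts on the state, stability depends on which optimal input is selected.

Once the appropriate solution of the CGDARE is known, a selection can be made by pole placement, as shown by Ferrante and Ntogramatzidis [3]. Zanon [1, Section 6] proposes instead to pre-stabilize the system, penalize the free input directions, and solve the resulting regular problem. He observes that the dependence of the outcome on the pre-stabilization may be hard to predict. The outcome is itself a stabilizing feedback, so it can serve as a new pre-stabilization. *If the step is repeated, does one arrive at a feedback which is both optimal and stabilizing?*

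The repetition is a proximal point method [5] on feedback gains, closely related to policy iteration [6] and natural policy gradient [7]. The convergence results in [6,7], their extension to indefinite costs [8], and the recent analysis of regularized policy iteration in [9] concern a unique optimal gain, whose stability is known in advance. Non-uniqueness caused by a singular initial-state covariance is discussed in [10]. Gradient flows can reach the stability boundary when the initial states excite only part of the state space [11], and also in games [12]. Here there is one decision maker and the cost decreases from every initial state. We are not aware of earlier results on the stability of the limit when the non-uniqueness comes from the cost itself.

Our contributions are the following. They assume that a stabilizing optimal gain exists, that the weights are bounded, and that the regularized problems have stabilizing solutions.

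- The limit is stabilizing if the lower limit of the weights is zero, or is below an explicit number $\tau^\star$ (Theorem 4.1).
- For the penalty of [1] and a constant weight, $\tau^\star$ is sharp. Below it the iteration terminates finitely. Above it an open set of initial gains converges to the stability boundary (Theorem 4.3).
- Unless a matching condition holds, such an open set exists for every penalty and every constant weight (Theorem 4.5). It also exists for natural policy gradient with any sufficiently small constant step (Theorem 5.1).

The main difficulty is that the cost does not keep the iterates away from the stability boundary: it tends to its minimum in either case. Moreover, a limit on the boundary can have Jordan blocks, so individual eigenvalues are hard to follow. We follow the product of the critical eigenvalues instead, both for the iterate and for its projection on the optimal gains.

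Section 2 states the problem and Section 3 collects preliminary results. The main results are proved in Section 4 and carried over to natural policy gradient in Section 5. Section 6 concludes.

## 2 Problem Statement

Consider the system $x_+=Ax+Bu$, with $x\in\mathbb R^n$, and the stage cost
$$\ell(x,u)=x^\top Qx+2u^\top Sx+u^\top Ru,$$
where $Q$ and $R$ are symmetric. As in [1], for symmetric $P$ let
$$Q_P=Q+A^\top PA-P,\quad S_P=S+B^\top PA,\quad R_P=R+B^\top PB,\quad H_P=\begin{bmatrix}Q_P&S_P^\top\\S_P&R_P\end{bmatrix}.$$
The problem is *pre-dissipative* if $H_\Lambda\succeq0$ for some $\Lambda$. The CGDARE is
$$Q_P=S_P^\top R_P^\dagger S_P,\qquad \ker R_P\subseteq\ker S_P^\top .$$

For a feedback $u=-Kx$ write $A_K=A-BK$. We call $K$ *stabilizing* if the spectral radius of $A_K$ is less than one, and *marginal* if it equals one. For stabilizing $K$, the infinite-horizon cost from $x$ is $x^\top J(K)x$.

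**Assumption 2.1.** The CGDARE has a symmetric solution $P_{\rm s}$ with $R_{\rm s}:=R_{P_{\rm s}}\succeq0$, such that the set
$$\mathcal K=\{K:R_{\rm s}K=S_{P_{\rm s}}\}$$
contains a stabilizing gain $K_{\rm s}$.

The rotated stage cost defined by $H_{P_{\rm s}}$ is $(u+K_{\rm s}x)^\top R_{\rm s}(u+K_{\rm s}x)$. Hence $J(K)\succeq P_{\rm s}$ for stabilizing $K$, with equality exactly when $K\in\mathcal K$. We call the elements of $\mathcal K$ *optimal gains*: they are the optimal feedbacks for the terminal cost $P_{\rm s}$. The free input directions are the range of the projector $G=I-R_{\rm s}^\dagger R_{\rm s}$.

Fix a penalty matrix $T\succeq0$ with $R_{\rm s}+T\succ0$, and a bounded sequence of weights $\tau_j>0$.

**Definition 2.2 (Pass and Run).** Given a stabilizing $K_{j-1}$, the $j$-th *pass* computes the stabilizing solution $P_j$, and its gain $K_j$, of the Riccati equation for the stage cost
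$$\ell(x,u)+\tau_j(u+K_{j-1}x)^\top T(u+K_{j-1}x). \tag{1}$$
A *run* is an infinite sequence $K_0,K_1,\dots$ obtained in this way from a stabilizing $K_0$.

The regularized problem of [1, Section 6] is one pass with $T=G$ and $\tau_1=1$. The choice $T=I$ requires no knowledge of $G$.

Let $\mathcal R$ be the reachable subspace of $(A_{K_{\rm s}},BG)$.

**Definition 2.3 (Matching).** The problem is *matched* if one of the following holds:

1. $BG=0$;
2. $\operatorname{rank}BG=1$ and $\operatorname{im}B\subseteq\mathcal R$;
3. $\operatorname{rank}BG\ge2$ and $\operatorname{im}B=\operatorname{im}BG$.

This property does not depend on $T$. To define the critical weight, choose a basis matrix $Z$ of $\ker R_{\rm s}$ with $Z^\top TZ=I$, and a basis matrix $Y$ of $\ker Z^\top T$ with $Y^\top R_{\rm s}Y=I$. Then $[Y\ Z]$ is invertible. Set $B_1=BY$ and $B_2=BZ$, so that $\operatorname{im}B_2=\operatorname{im}BG$. Define
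$$\kappa=\sup\frac{|B_1^\top w|^2}{|B_2^\top w|^2},\qquad \tau^\star=\frac1\kappa\in[0,\infty]. \tag{2}$$
The supremum is over all marginal $K\in\mathcal K$ and all nonzero $w\in\mathbb C^n$ with $w^\top A_K=\lambda w^\top$ and $|\lambda|=1$. It is zero if there are none. The denominator never vanishes, because $B_2^\top w=0$ would give $w^\top A_{K_{\rm s}}=\lambda w^\top$.

## 3 Preliminary Results

Assumption 2.1 is in force throughout this section. Rotate the cost by $P_{\rm s}$ and substitute $u=-K_{\rm s}x+Yu_1+Zu_2$. This shifts all cost matrices by $P_{\rm s}$ and does not change the closed-loop matrices. We may therefore work in the *normal form*
$$A\text{ Schur},\quad B=[B_1\ B_2],\quad \ell=|u_1|^2,\quad R=\operatorname{diag}(I,0),\quad T=\operatorname{diag}(T_1,I),$$
where $T_1=0$ if $T=G$. We partition gains and write
$$K=\begin{bmatrix}E\\L\end{bmatrix},\qquad \bar K=\begin{bmatrix}0\\L\end{bmatrix},\qquad \bar A=A-B_2L .$$
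Thus $K$ is optimal if and only if $E=0$, and $\bar K$ is its projection on $\mathcal K$. Along a run let $A_j=A_{K_j}$, $\bar A_j=A-B_2L_j$ and $\delta_j=L_j-L_{j-1}$.

We use a standard fact [13]. Suppose that the system is stabilizable, the stage cost is positive semi-definite, and its input weight is positive definite. Then the stabilizing Riccati solution exists if and only if no complex pair $(x,u)$ with $x\neq0$ and $Ax+Bu=zx$, $|z|=1$, has zero stage cost. This solution gives the least cost among trajectories converging to zero.

In particular, whenever a pass exists,
$$0\preceq J(K_j)\preceq P_j\preceq J(K_{j-1}). \tag{3}$$
Put $M_j=R+\tau_jT+B^\top P_jB$. Completing the square gives, for every $K$,
$$P_j-A_K^\top P_jA_K=K^\top RK+\tau_j(K-K_{j-1})^\top T(K-K_{j-1})-(K-K_j)^\top M_j(K-K_j), \tag{4}$$
and the optimality condition for $K_j$ is
$$RK_j+\tau_jT(K_j-K_{j-1})=B^\top P_jA_j. \tag{5}$$

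We first describe a single pass.

**Lemma 3.1.** *The $j$-th pass exists if $T\succ0$, or if $\bar A_{j-1}$ has no eigenvalue on the unit circle. For $T=G$ the latter condition is also necessary. In that case $K_j$ is optimal if and only if $\operatorname{im}B_1$ lies in the stable subspace of $\bar A_{j-1}$, and $K_j=\bar K_{j-1}$ if $\bar A_{j-1}$ is Schur.*

**Proof.** The cost (1) vanishes exactly when $u=-\bar K_{j-1}x$ and $T_1E_{j-1}x=0$. If $T\succ0$, this forces $u=-K_{j-1}x$, and $K_{j-1}$ is stabilizing. The claims on existence follow.

For $T=G$, put $v=u_2+L_{j-1}x$. The pass stabilizes $x_+=\bar A_{j-1}x+B_1u_1+B_2v$ with least energy $\sum(|u_1|^2+\tau_j|v|^2)$. Hence $\ker P_j$ is the stable subspace of $\bar A_{j-1}$. If $\bar A_{j-1}$ is Schur, the solution is $u_1=0$, $v=0$.

The Riccati equation reads $P_j=\bar A_{j-1}^\top P_jA_j$, so $P_jA_j$ has the same rank and image as $P_j$. By (5), $E_j=B_1^\top P_jA_j$, which therefore vanishes if and only if $P_jB_1=0$. ∎

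The next proof adapts the usual telescoping argument for proximal and policy mirror descent methods [5,14].

**Lemma 3.2.** *Every run satisfies $\sum_j\|P_j\|/\tau_j<\infty$ in normal form and converges to an optimal gain $K_\infty$. The cost matrices $J(K_j)$ decrease to the optimal one.*

**Proof.** Let $\Sigma=\sum_{k\ge0}A^k(A^k)^\top$ and $D_j=\operatorname{tr}(TK_j\Sigma K_j^\top)$. Taking $K=0$ in (4) gives
$$P_j-A^\top P_jA\preceq\tau_j(K_{j-1}^\top TK_{j-1}-K_j^\top TK_j).$$
Multiply by $\Sigma$ and take traces. Since $\Sigma-A\Sigma A^\top=I$, we obtain $\operatorname{tr}P_j/\tau_j\le D_{j-1}-D_j$. This proves summability, and it shows that $L_j$ is bounded.

The weights are bounded, so $P_j\to0$. Then $E_j^\top E_j\preceq P_j$ gives $E_j\to0$. By (5), $\delta_j=B_2^\top P_jA_j/\tau_j$ is absolutely summable, so $L_j$ converges. The last claim follows from (3). ∎

The limit is thus either stabilizing or marginal. We now compute $\kappa$. Call a nonzero real vector $w$ *admissible* if, for some $L$, we have $w^\top(A-B_2L)=w^\top$ and the other $n-1$ eigenvalues of $A-B_2L$ lie in the open unit disk.

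If $\operatorname{rank}B_2=1$, write $B_2B_2^\top=\beta\beta^\top$, let $\nu=\dim\mathcal R$, and let $\chi$ be the characteristic polynomial of $A|_{\mathcal R}$. Define $q_w$ by
$$w^\top(zI-A)^{-1}\beta=q_w(z)/\chi(z).$$
The linear map $w\mapsto q_w$ is onto the polynomials of degree less than $\nu$, and its kernel is $\mathcal R^\perp$. The coefficient of $z^{\nu-1}$ in $q_w$ is $w^\top\beta$. For $0\le k<\nu$, choose a real $w_k$ with
$$q_{w_k}=(z-1)^k(z+1)^{\nu-1-k}.$$

**Lemma 3.3.** *We have $\kappa<\infty$ if and only if the problem is matched. In the three cases of Definition 2.3, respectively,*
$$\kappa=0,\qquad \kappa=\max_{0\le k<\nu}|B_1^\top w_k|^2,\qquad \kappa=\|B_2^\dagger B_1\|^2 .$$
*Whether or not the problem is matched, the supremum (2) is unchanged if $w$ is restricted to admissible vectors.*

**Proof.** If $B_2=0$, every optimal gain is stabilizing. Assume $B_2\ne0$. We first show that a real $w$ is admissible if
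$$b:=B_2^\top w\ne0\quad\text{and}\quad w^\top(zI-A)^{-1}B_2\ne0\ \text{ for all }|z|\ge1. \tag{6}$$
Let $A'=A-B_2bw^\top(A-I)/|b|^2$, so that $w^\top A'=w^\top$, and let the columns of $N$ span $b^\perp$. The subspace $\ker w^\top$ is $A'$-invariant and contains $\operatorname{im}B_2N$. It suffices to show that $(A',B_2N)$ is stabilizable on this subspace.

Otherwise, the Hautus test gives $|z|\ge1$ and $y\notin\mathbb Cw$ with $y^\top(A'-zI)\in\mathbb Cw^\top$ and $y^\top B_2N=0$. After subtracting a multiple of $w$ from $y$, we have $y^\top B_2=0$ and $y^\top(A-zI)=cw^\top$. Here $c\ne0$ because $A$ is Schur. This contradicts (6).

*Rank at least two.* The complex pairs $(z,w)$ with $z\notin\operatorname{spec}A$ and $w^\top(zI-A)^{-1}B_2=0$ form a variety of dimension $1+n-\operatorname{rank}B_2<n$. The corresponding $w$ therefore lie in a proper algebraic subset of $\mathbb C^n$, and admissible vectors are dense in $\mathbb R^n$. The supremum over them is $\|B_2^\dagger B_1\|^2$ if $\operatorname{im}B_1\subseteq\operatorname{im}B_2$, and is infinite otherwise. In the first case the same bound holds for every complex $w$.

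*Rank one.* By (6), a real $w$ is admissible if $q_w$ is monic of degree $\nu-1$ with all roots in the open disk. Adding elements of $\mathcal R^\perp$ to $w$ does not change $q_w$. Hence the supremum over admissible vectors is infinite if $\operatorname{im}B_1\not\subseteq\mathcal R$.

Otherwise $B_1^\top w=\Phi(q_w)$ for a linear map $\Phi$ with real coefficients. The polynomials $(z-\rho)^k(z+\rho)^{\nu-1-k}$, with $\rho\uparrow1$, show that the supremum over admissible vectors is at least the stated maximum.

For the upper bound, take $K,\lambda,w$ as in (2), normalized by $w^\top\beta=1$. State feedback does not change the numerator $q_w$, and $w^\top(zI-A_K)^{-1}\beta=1/(z-\lambda)$. Thus $(z-\lambda)q_w$ is the characteristic polynomial of $A_K|_{\mathcal R}$. In particular, $q_w$ is monic with all roots in the closed disk.

If $\lambda$ is real, so is $q_w$. If not, $q_w=(z-\bar\lambda)s$ with $s$ real, and
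$$|\Phi(q_w)|^2=|\Phi(zs)|^2+|\Phi(s)|^2-2(\operatorname{Re}\lambda)\,\Phi(zs)^\top\Phi(s)\le\max_\pm|\Phi((z\pm1)s)|^2 .$$
It therefore suffices to consider real monic polynomials of degree $\nu-1$ with all roots in the closed disk. These are convex combinations of the $q_{w_k}$, an observation of Fam and Meditch [15]: it is immediate for factors of degree one and two, and is preserved under products. Convexity of $|\Phi(\cdot)|^2$ concludes the proof. ∎

## 4 Main Results

We first give a condition under which all limits are stabilizing. We then show that its threshold is sharp for $T=G$, and that no constant weight is safe for an unmatched problem.

### 4.1 Stabilizing Limits

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, and let $\underline\tau=\liminf\tau_j$. If $\underline\tau=0$ or $\underline\tau<\tau^\star$, then every run converges to a stabilizing optimal gain.*

**Proof.** For use in Section 5, we list the only properties of the run that are needed.

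- **(a)** The $K_j$ are stabilizing and converge to an optimal gain, $P_j\succeq0$, and $\varphi_j:=\|P_j\|/\tau_j$ is summable.
- **(b)** $P_j-A_j^\top P_jA_j=F_j^\top F_j$, where the first two block rows of $F_j$ are $E_j$ and $\sqrt{\tau_j}\,\delta_j$.
- **(c)** $\tau_j\delta_j=B_2^\top P_j(A_j+U_jF_j)$, with $U_j$ bounded.

They follow from Lemma 3.2, from (4) with $K=K_j$, and from (5) with $U_j=0$. They imply $\|F_j\|^2\le\tau_j\varphi_j$ and $\|\delta_j\|=O(\varphi_j)$.

Suppose that the limit is marginal, and let $A_\infty=\lim A_j$. We will prove that $\underline\tau>0$ and $\underline\tau\kappa\ge1$.

*Step 1: a smooth stability margin.* Choose $\rho\in(0,1)$ larger than the moduli of the stable eigenvalues of $A_\infty$. For $M$ near $A_\infty$, let $\Pi(M)$ be the spectral projector for the eigenvalues of modulus greater than $\rho$. Let $M^\#$ be the inverse of $M$ on $\operatorname{im}\Pi(M)$, extended by zero on $\ker\Pi(M)$, and put
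$$h(M)=-\log\big|\det M|_{\operatorname{im}\Pi(M)}\big| .$$
These three maps are smooth, also in the presence of Jordan blocks, and the derivative of $h$ in the direction $\Delta$ is $-\operatorname{tr}(M^\#\Delta)$. For large $j$ define
$$\Pi_j=\Pi(A_j),\quad d_j=h(A_j),\quad g_j=h(\bar A_j),\quad X_j=\Pi_j^\top P_j\Pi_j,\quad s_j=\|X_j\|/\tau_j,$$
and $\pi_{i,j}=\operatorname{tr}(B_i^\top X_jB_i)$ for $i=1,2$. Then $d_j>0$, and both $d_j$ and $g_j$ tend to zero.

For any sequence $\Delta_j\to0$,
$$(A_j+\Delta_j)^\#=A_j^\#+\Pi_j\,o(1)+O(\|\Delta_j\Pi_j\|). \tag{7}$$
Indeed, $M=A_j+\Delta_j(I-\Pi_j)$ agrees with $A_j$ on $\operatorname{im}\Pi_j$. Counting dimensions gives $\operatorname{im}\Pi(M)=\operatorname{im}\Pi_j$, so $M^\#-A_j^\#=\Pi_j(M^\#-A_j^\#)$. The remaining perturbation is $\Delta_j\Pi_j$.

*Step 2: consequences of the Lyapunov equation.* We omit the index $j$ from everything except $A_j$. By (b),
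$$X-A_j^\top XA_j=(F\Pi)^\top F\Pi. \tag{8}$$
Write $X=VV^\top$ with $V$ of full column rank. By (8), there are $\hat A$ and $\hat F$ with
$$V^\top A_j=\hat AV^\top,\qquad F\Pi=\hat FV^\top,\qquad I-\hat A^\top\hat A=\hat F^\top\hat F .$$
Since $V^\top=V^\top\Pi$, the eigenvalues of $\hat A$, with multiplicities, are among those of $A_j|_{\operatorname{im}\Pi}$. The latter all have modulus less than one. Applying $1-\sigma^2\le-2\log\sigma$ to the singular values of $\hat A$ gives $\operatorname{tr}(\hat F^\top\hat F)\le2d$. Consequently, for every matrix $N$,
$$\|F\Pi\|^2\le2d\|X\|,\qquad 2\operatorname{tr}(F\Pi N)\le2d+\operatorname{tr}(N^\top XN). \tag{9}$$
Both inequalities also hold if $X=0$. Equations (8) and (9) give
$$A_j^\top XA_j=X+o(\|X\|),\qquad (A_j^\#)^\top XA_j^\#=X+o(\|X\|). \tag{10}$$

The off-diagonal block $\Omega=(I-\Pi)^\top P\Pi=P\Pi-X$ solves
$$\Omega-(A_j(I-\Pi))^\top\Omega A_j=(I-\Pi)^\top F^\top F\Pi .$$
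The operator on the left converges to an invertible one, since the two limiting factors have spectral radii less than $\rho$ and equal to one. Hence $\|\Omega\|/\tau=O(\|F\|\|F\Pi\|/\tau)=O(\sqrt{\varphi ds})$. With (c) and (9), this yields
$$\|\delta\Pi\|=O(s+\sqrt{\varphi ds}),\qquad \operatorname{tr}(\delta A_j^\#B_2)=\pi_2/\tau+O(\sqrt{\varphi ds}). \tag{11}$$

*Step 3: limit directions.* Let $\hat X$ be a limit point of $X_j/\|X_j\|$ over indices with $X_j\ne0$. By (10), $\hat X=A_\infty^\top\hat XA_\infty$. A full-rank factorization $\hat X=VV^\top$ gives $V^\top A_\infty=WV^\top$ with $W$ orthogonal. Diagonalizing $W$ unitarily, we find left eigenvectors $y_1,\dots,y_r$ of $A_\infty$, with eigenvalues on the unit circle, such that
$$\operatorname{tr}(B_i^\top\hat XB_i)=\sum_k|B_i^\top y_k|^2,\qquad i=1,2. \tag{12}$$
As noted after (2), $B_2^\top y_k\ne0$. By compactness, there is $c>0$ with $\pi_{2,j}/\tau_j\ge3cs_j$ for all large $j$.

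*Step 4: $g_j\le0$ for all large $j$.* We have $\bar A_j=A_j+B_1E_j$, with $E_j\to0$ and $\|E_j\Pi_j\|=O(\sqrt{d_js_j})$ by (9). The mean value theorem and (7) give
$$d_j=g_j+\operatorname{tr}(E_jA_j^\#B_1)+o(\sqrt{d_js_j}). \tag{13}$$
The trace is $O(\sqrt{d_js_j})$, so Young's inequality gives a constant $C_1$ with
$$d_j\le2g_j+C_1s_j. \tag{14}$$

Similarly, $\bar A_{j-1}=\bar A_j+B_2\delta_j$ gives $g_j-g_{j-1}=\operatorname{tr}(\delta_jM^\#B_2)$, where $M=A_j+B_1E_j+\vartheta B_2\delta_j$ for some $\vartheta\in[0,1]$. By (7),
$$g_j-g_{j-1}=\operatorname{tr}(\delta_jA_j^\#B_2)+o(\|\delta_j\Pi_j\|)+O(\varphi_j\|E_j\Pi_j\|).$$
Using (11), Step 3 and Young's inequality, we obtain for large $j$
$$g_j-g_{j-1}=\pi_{2,j}/\tau_j+o(s_j)+O(\sqrt{\varphi_jd_js_j})\ge cs_j-C_2\varphi_jd_j .$$
Insert (14) and use $\varphi_j\to0$. For all large $j$ this gives
$$(1+2C_2\varphi_j)\,g_j\ge g_{j-1}.$$
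Since $\varphi_j$ is summable, one positive $g_j$ with large index would bound all later ones away from zero. As $g_j\to0$, the claim follows.

*Step 5: conclusion.* By (14) and Step 4, $0<d_j\le C_1s_j$. Hence $X_j\ne0$ and $\sqrt{\varphi_jd_js_j}=o(s_j)$, and (13) becomes
$$d_j\le\operatorname{tr}(E_jA_j^\#B_1)+o(s_j).$$
Apply (9) with $N=[A_j^\#B_1,\ A_j^\#B_2/\sqrt{\tau_j},\ 0]$. By (10) and (11),
$$2\operatorname{tr}(E_jA_j^\#B_1)+2\pi_{2,j}/\tau_j\le2d_j+\pi_{1,j}+\pi_{2,j}/\tau_j+o(s_j).$$
The last two inequalities yield $\pi_{2,j}\le\tau_j\pi_{1,j}+o(\|X_j\|)$.

Pass to a subsequence on which $\tau_j\to\underline\tau$ and $X_j/\|X_j\|$ converges. Then (12) gives
$$0<\sum_k|B_2^\top y_k|^2\le\underline\tau\sum_k|B_1^\top y_k|^2 .$$
Thus $\underline\tau>0$ and $\underline\tau\kappa\ge1$, contrary to the hypothesis. ∎

With vanishing weights, neither $G$ nor the validity of Assumption 2.1 has to be known beforehand.

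**Corollary 4.2.** *Suppose only that $(A,B)$ is stabilizable and the problem is pre-dissipative. Let $T\succ0$ and $\tau_j\to0$. From any stabilizing $K_0$ all passes exist. The gains converge to a stabilizing gain if and only if Assumption 2.1 holds, and the limit is then optimal.*

**Proof.** Let $H_\Lambda\succeq0$. After rotation by $\Lambda$, the cost (1) vanishes only if $u=-K_{j-1}x$, so every pass exists. Sufficiency is Theorem 4.1.

Conversely, let $K_j\to K$ with $K$ stabilizing. The Lyapunov equation for $P_j$ gives $P_j\to P:=J(K)$. The optimality condition
$$R_{P_j}K_j-S_{P_j}=\tau_jT(K_{j-1}-K_j)$$
gives $R_PK=S_P$. Together with the Lyapunov equation for $P$, this is the CGDARE. Finally, $P\succeq\Lambda$, so $R_P\succeq R_\Lambda\succeq0$. ∎

### 4.2 The Critical Weight for $T=G$

**Theorem 4.3.** *Suppose that Assumption 2.1 holds, $T=G$ and $\tau_j\equiv\tau$.*

*(i) If $\tau<\tau^\star$, every run reaches a stabilizing optimal gain after finitely many passes and stays there.*

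*(ii) If $\tau>\tau^\star$, there is a nonempty open set of stabilizing gains $K_0$ from which all passes exist, no iterate is optimal, and the limit is marginal.*

**Proof.** (i) By Theorem 4.1, $\bar A_j$ converges to a Schur matrix, so it is eventually Schur. Lemma 3.1 gives the claim.

(ii) By Lemma 3.3, some admissible vector satisfies $\tau|B_1^\top w|^2>|B_2^\top w|^2$. The associated eigenvalue one is simple, and it can be moved to the right by perturbing $L$, since $B_2^\top w\ne0$. Hence, on a nonempty open set of matrices $L_0$, the following holds: $\bar A_0$ has a simple eigenvalue $a_0>1$, its other eigenvalues are stable, and the left eigenvector $w$ for $a_0$ satisfies
$$\theta:=\frac{\tau|b_1|^2}{\tau|b_1|^2+|b_2|^2}\in\left(\tfrac12,1\right),\qquad b_i=B_i^\top w .$$
As $b_1\ne0$, the pair $(\bar A_0,B_1)$ is stabilizable. The stabilizing gains $K_0$ with such a block $L_0$ therefore form a nonempty open set.

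The minimum energy problem in Lemma 3.1 involves only the unstable coordinate $w^\top x$. Its solution is
$$P_1=p\,ww^\top,\quad p=\frac{a_0^2-1}{|b_1|^2+|b_2|^2/\tau},\quad E_1=\frac p{a_0}b_1w^\top\ne0,\quad \delta_1=\frac p{\tau a_0}b_2w^\top ,$$
and $w^\top A_1=w^\top/a_0$. Thus $\bar A_1$ agrees with $\bar A_0$ on $\ker w^\top$ and has the same left eigenvector $w$. The computation repeats, with
$$a_{j+1}=\theta a_j+\frac{1-\theta}{a_j},\qquad\text{that is,}\qquad a_{j+1}-1=\Big(\theta-\frac{1-\theta}{a_j}\Big)(a_j-1). \tag{15}$$
For $a_j>1$, the factor multiplying $a_j-1$ lies in $(2\theta-1,\theta)\subset(0,1)$. Hence $a_j>1$ for all $j$, and $a_j\to1$. ∎

In case (i), the only alternative to finite termination at a stabilizing optimal gain is that some $\bar A_j$ has an eigenvalue exactly on the unit circle, so that the next pass does not exist.

**Example 4.4.** Consider the system of [1, Example 6.1], which goes back to [3]:
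$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}2&0\\1&1\end{bmatrix},\quad Q=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad R=0,\quad S=0 .$$
Here $P_{\rm s}=Q$, and $T=G$ gives $B_1=(1,1)^\top$ and $B_2=(\sqrt2,0)^\top$. The subspace $\mathcal R$ is the first coordinate axis, so the problem is unmatched and $\tau^\star=0$.

For the pre-stabilization $K_0=I/2$ used in [1], $\bar A_0$ is Schur and one pass returns an optimal gain. Take instead $\tau=1$ and the deadbeat gain $K_0$ below. In the original coordinates,
$$K_0=\begin{bmatrix}0&0\\1&2\end{bmatrix},\quad \bar A_0=\begin{bmatrix}2&2\\0&0\end{bmatrix},\quad K_1=\frac12\begin{bmatrix}0&0\\1&3\end{bmatrix},\quad K_\infty=\begin{bmatrix}0&0\\0&1\end{bmatrix},$$
with $w=(1,1)^\top$ and $\theta=2/3$.

The strict dissipativity test of [1, Section 6] is passed, with $\Lambda=Q+\varepsilon(ww^\top-Q)$ and small $\varepsilon>0$. Nevertheless, $J(K_1)=P_{\rm s}+ww^\top/3$, so $K_1$ is not optimal. By (15), the spectral radii of $A_1,A_2,\dots$ are
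$$\frac12,\quad\frac23,\quad\frac9{11},\quad\frac{297}{323},\quad\dots\ \longrightarrow\ 1 .$$

For a matched example, keep $A$ and take $B=I$ and $\ell=u_1^2$. For $w=(\alpha,1)^\top$ we have $q_w=z-1+\alpha$, so Lemma 3.3 gives $\tau^\star=1/4$.

### 4.3 Unmatched Problems

We now show that penalizing all input directions does not remove the attraction to the boundary.

**Theorem 4.5.** *Suppose that Assumption 2.1 holds and the problem is unmatched. For every $T\succeq0$ with $R_{\rm s}+T\succ0$, and every constant weight $\tau>0$, there is a nonempty open set of stabilizing gains from which all passes exist and converge geometrically to a marginal gain.*

**Proof.** Replace $T$ by $\tau T$ before passing to normal form, so that $\tau=1$. Put
$$\Theta=(I+T_1)^{-1}T_1,\qquad t=\|\Theta\|<1,\qquad \eta=(1-t)/8 .$$

*Step 1: a trapping region.* Since $\kappa=\infty$, Lemma 3.3 gives an admissible vector $w_*$ with $|B_1^\top w_*|=1$ and $0<|B_2^\top w_*|<\eta/2$. Let $L_*$ be an associated gain.

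For $L$ in a small closed ball $\mathcal U$ around $L_*$, the matrix $\bar A$ has a simple eigenvalue $1+\gamma$, and its other eigenvalues stay in a fixed smaller disk. Choose smooth left and right eigenvectors $w,r$ for $1+\gamma$ with $w^\top r=1$ and $|b_1|=1$, where $b_i=B_i^\top w$. After shrinking $\mathcal U$, we have $0<b_{\min}\le|b_2|\le\eta/2$ on it. Let $m=\max_{\mathcal U}|w|/\eta$.

Consider the gains satisfying
$$L\in\mathcal U,\quad 0<\gamma<\bar\gamma,\quad E=\gamma\Xi,\quad \|\Xi\|<m,\quad |e-2b_1|<\eta,\qquad\text{where }e:=\Xi r. \tag{16}$$
The choice $\Xi=2b_1w^\top$ meets the last two conditions. All estimates below are uniform on this region, and $\bar\gamma$ is taken sufficiently small.

The eigenvalue of $A_K$ near one is $1+\gamma(1-b_1^\top e)+O(\gamma^2)\le1-\gamma/2$. Hence $K$ is stabilizing, $\sum_k\|A_K^k\|^2=O(1/\gamma)$, and $J(K)=O(\gamma)$.

*Step 2: one pass.* The pass from $K$ exists by Lemma 3.1. Denote its result by $P$ and $K_+$. We claim that, for some $p$ with $|p-2|\le3\eta^2$,
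$$E_+=\gamma\big(\Theta\Xi+p(I-\Theta)b_1w^\top\big)+O(\gamma^2),\qquad L_+-L=\gamma p\,b_2w^\top+O(\gamma^2). \tag{17}$$

By (3), $P=O(\gamma)$. With $M=R+T+B^\top PB$, equation (5) reads
$$M(K_+-\bar K)=T(K-\bar K)+B^\top P\bar A, \tag{18}$$
so $K_+-\bar K=O(\gamma)$. Equation (4), evaluated at $\bar K$, gives
$$P-\bar A^\top P\bar A=E^\top T_1E-(K_+-\bar K)^\top M(K_+-\bar K)=O(\gamma^2). \tag{19}$$
On the blocks of $P$ that involve the stable subspace of $\bar A$, the operator on the left has a uniformly bounded inverse. Hence $P=\gamma p\,ww^\top+O(\gamma^2)$, where $p=r^\top Pr/\gamma=O(1)$. Substitution in (18) gives (17).

To estimate $p$, evaluate (19) on $r$ and divide by $\gamma^2$. With $f=\Theta e+p(I-\Theta)b_1$, we obtain
$$-2p=e^\top T_1e-f^\top(I+T_1)f-p^2|b_2|^2+O(\gamma).$$
Equivalently,
$$\Psi(p):=(1+|b_2|^2)p^2-2p-(e-pb_1)^\top\Theta(e-pb_1)=O(\gamma).$$
The eigenvalue of $A_{K_+}$ near one is
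$$1+\gamma(1-b_1^\top f-p|b_2|^2)+O(\gamma^2)=1-\tfrac12\gamma\Psi'(p)+O(\gamma^2).$$
Since $K_+$ is stabilizing, $\Psi'(p)\ge-C\gamma$ for a constant $C$. Moreover, $|\Psi(2)|\le\eta^2$ and $\Psi'(2)\ge2-2\eta$. As $\Psi$ is quadratic,
$$\Psi(p)-\Psi(2)=\tfrac12(p-2)\big(\Psi'(p)+\Psi'(2)\big).$$
Therefore $|p-2|\le2\eta^2+O(\gamma)\le3\eta^2$, as claimed.

*Step 3: invariance.* By (17), $\mu:=\gamma_+/\gamma=1-p|b_2|^2+O(\gamma)$. Since $1\le p\le3$,
$$1-\eta^2\le\mu\le1-b_{\min}^2/2 .$$
The vectors $w$, $r$ and $b_i$ change by $O(\gamma)$, and $|f-2b_1|\le t\eta+3\eta^2$. Using $t=1-8\eta$, we find
$$|e_+-2b_{1,+}|=|f/\mu-2b_1|+O(\gamma)\le\frac{t+5\eta}{1-\eta^2}\,\eta+O(\gamma)<\eta,$$
$$\|\Xi_+\|\le\frac{t+3\eta}{1-\eta^2}\,m+O(\gamma)<m .$$
Thus (16) is preserved as long as $L$ remains in $\mathcal U$. During that time $\gamma_j$ decreases geometrically, so the total displacement of $L_j$ is $O(\gamma_0)$.

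Take the gains in (16) for which $L_0$ lies in the open ball of half the radius and $\gamma_0$ is small enough. They form an open set, which is nonempty because $b_2\neq0$. From this set $L_j$ never leaves $\mathcal U$. Hence $\gamma_j\to0$, $E_j\to0$ and $L_j$ converges, all geometrically. The limiting closed loop has the eigenvalue one. ∎

Combining Lemma 3.3 with Theorems 4.1 and 4.5 gives the following characterization.

**Corollary 4.6.** *Suppose that Assumption 2.1 holds, and fix any $T\succeq0$ with $R_{\rm s}+T\succ0$. There is a constant weight for which every run has a stabilizing limit if and only if the problem is matched.*

## 5 Natural Policy Gradient

For $T\succ0$ and constant $\tau>0$, consider the explicit counterpart of a pass,
$$P_j=J(K_{j-1}),\qquad K_j=K_{j-1}-(\tau T)^{-1}(R_{P_j}K_{j-1}-S_{P_j}). \tag{20}$$
For $T=I$ this is natural policy gradient, and $\tau T\succeq R_{J(K_0)}$ is the usual step size condition [7,8].

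**Theorem 5.1.** *Suppose that Assumption 2.1 holds.*

*(i) If $K_0$ is stabilizing and $\tau T\succeq R_{J(K_0)}$, all iterates of (20) are stabilizing and converge to an optimal gain. If also $\tau<\tau^\star$, the limit is stabilizing.*

*(ii) If the problem is unmatched and $\tau T\succ R_{\rm s}$, there is a nonempty open set of stabilizing $K_0$ with $\tau T\succeq R_{J(K_0)}$ whose limit is marginal.*

**Proof.** (i) Work in normal form and put $\Delta_j=K_j-K_{j-1}$. The quadratic map $K\mapsto K^\top RK+A_K^\top P_jA_K$ equals $P_j$ at $K_{j-1}$. Expanding it around $K_{j-1}$, and evaluating at $K_j$ and at $0$, gives
$$P_j-A_j^\top P_jA_j=E_j^\top E_j+\Delta_j^\top(2\tau T-R_{P_j})\Delta_j, \tag{21}$$
$$P_j-A^\top P_jA\preceq\tau\big(K_{j-1}^\top TK_{j-1}-K_j^\top TK_j+\Delta_j^\top T\Delta_j\big). \tag{22}$$

Assume inductively that $K_{j-1}$ is stabilizing and $\tau T\succeq R_{P_j}$. By (21), an eigenvector of $A_j$ with eigenvalue of modulus at least one lies in $\ker\Delta_j$. It would then be such an eigenvector of $A_{j-1}$, which is impossible. Hence $K_j$ is stabilizing. Equation (21) also gives $P_j-P_{j+1}\succeq\tau\Delta_j^\top T\Delta_j$, which completes the induction.

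With $D_j$ and $\Sigma$ as in Lemma 3.2, inequality (22) yields
$$\operatorname{tr}P_j\le\tau(D_{j-1}-D_j)+\operatorname{tr}\big((P_j-P_{j+1})\Sigma\big).$$
Thus $\|P_j\|$ is summable and $K_j$ is bounded. We have $E_j\to0$ by (21), and (20) gives
$$\tau\delta_j=B_2^\top P_jA_{j-1}=B_2^\top P_j(A_j+B\Delta_j).$$
Property (a) in the proof of Theorem 4.1 follows. The right side of (21) is at least $E_j^\top E_j+\tau\Delta_j^\top T\Delta_j$. Hence (b) holds and $B\Delta_j=U_jF_j$ with $U_j$ bounded, which is (c). That proof now applies without change.

(ii) Normalize $\tau=1$, so that $T_1\succ I$. Repeat Step 1 of the proof of Theorem 4.5 with $\Theta=I-T_1^{-1}$. On the region (16) we have $P=J(K)=O(\gamma)$, so the step size condition holds for small $\bar\gamma$.

The Lyapunov equation $P-A_K^\top PA_K=E^\top E$ gives $P-\bar A^\top P\bar A=O(\gamma^2)$, and hence $P=\gamma p\,ww^\top+O(\gamma^2)$ as before. Evaluating it on $r$ gives $2p(b_1^\top e-1)=|e|^2+O(\gamma)$, that is,
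$$p-2=\frac{|e-2b_1|^2}{2(b_1^\top e-1)}+O(\gamma).$$
Thus $|p-2|\le3\eta^2$, and (20) takes the form (17). Step 3 of that proof uses only these two facts and $0\preceq\Theta\prec I$, so it gives the claim. ∎

## 6 Conclusions

We studied repeated pre-stabilization and regularization for economic linear quadratic problems that admit a stabilizing optimal feedback. With bounded weights, every run converges to an optimal gain. A constant weight that makes all limits stabilizing exists exactly for matched problems, whereas vanishing weights achieve this for all problems. For the penalty on the free input directions, the threshold between finite termination and attraction to the stability boundary is explicit.

We have not settled the borderline weight $\tau=\tau^\star$. For matched problems with other penalties, the condition $\tau<\tau^\star$ has been proved sufficient but not necessary. State and input constraints have not been considered.

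## References

[1] M. Zanon. Economic linear quadratic MPC with non-unique optimal solutions. arXiv preprint, November 2025.

[2] O. I. Olanrewaju and J. M. Maciejowski. Implications of dissipativity on stability of economic model predictive control: the indefinite linear quadratic case. *Systems & Control Letters*, 100, 2017.

[3] A. Ferrante and L. Ntogramatzidis. The generalised discrete algebraic Riccati equation in linear-quadratic optimal control. *Automatica*, 49, 2013. arXiv:1201.3704.

[4] A. A. Stoorvogel and A. Saberi. The discrete algebraic Riccati equation and linear matrix inequality. *Linear Algebra and its Applications*, 274, 1998.

[5] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14, 1976.

[6] G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 16, 1971.

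[7] M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *International Conference on Machine Learning*, 2018.

[8] J. Bu and M. Mesbahi. Global convergence of policy gradient algorithms for indefinite least squares stationary optimal control. arXiv:2002.05023, 2020.

[9] A. Bhole, M. Mahmoudi Filabadi, G. Crevecoeur and T. Lefebvre. KL-regularized policy iteration for adaptive LQR: gain updates and probing from one policy improvement. arXiv:2611.12741, 2026.

[10] Y. Watanabe and Y. Zheng. Revisiting strong duality, hidden convexity, and gradient dominance in the linear quadratic regulator. arXiv:2503.10964, 2025.

[11] K. Liu. Boundary collisions and weak excitation in LQR policy-gradient flows. arXiv:2610.00297, 2026.

[12] On policy gradient dynamics in linear quadratic games. arXiv:2612.18251, 2026.

[13] P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

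[14] L. Xiao. On the convergence rates of policy gradient methods. *Journal of Machine Learning Research*, 23, 2022.

[15] A. T. Fam and J. S. Meditch. A canonical parameter space for linear systems design. *IEEE Transactions on Automatic Control*, 23, 1978.
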